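# Lossless Sparse Conversion: Mask Diversity Governs the Cost of Running Unstructured Networks on N:M Hardware

Claude

*Autonomous unpublished manuscript*

## Abstract

Unstructured pruning gives the most accurate sparse networks, but sparse tensor cores accept only structured masks, and imposing such a mask normally changes the network. We show that a cheap linear encoding of the activations avoids any change. If a fraction $\sigma$ of each row of a weight matrix is zero, in arbitrary positions, then 2:4 hardware can compute the layer exactly with asymptotically $1+\sigma$ times fewer multiplications than a dense product. We determine the optimal cost when one encoder must serve all masks, and we give a transposable version that accelerates both the forward and backward passes. Our main theorem covers every hardware format, that is, every family of admissible masks on a tile. It shows that mask diversity, the number of admissible masks, governs the cost of exact conversion. At a fixed density, a format runs typical unstructured matrices at nearly their ideal cost if and only if its log-diversity per weight is nearly maximal. It saves a non-vanishing fraction of the dense cost if and only if its log-diversity per weight does not vanish. Three of the four bounds behind these statements are optimal up to constants, and the fourth up to a logarithmic factor.

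## 1 Introduction

Matrix multiplications dominate the cost of deep neural networks (DNNs), and pruning is a standard way to reduce them. Unstructured pruning may remove any weight and preserves accuracy well, but it is hard to exploit in hardware. Structured pruning restricts the mask. The main deployed example is the 2:4 format of sparse tensor cores [2], which keeps two out of every four consecutive weights.

The restriction is costly. For Llama-2-7B at 50% sparsity, Li et al. [3] report perplexity 6.8 for unstructured pruning. Standard training-free 2:4 methods reach 9.9–12.1, and their per-block permutations reach 7.9.

Hubara et al. [1] introduced three tools for this problem. They proposed *mask diversity* (MD) as a predictor of the quality of a format and supported it by experiments. They defined transposable masks, which also accelerate the backward pass. They also gave a method, AdaPrune, that converts an unstructured model approximately to an N:M model. We revisit their three questions under the requirement that the converted layer compute *exactly* the original function.

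1. **Does mask diversity provably rank sparsity formats?** It does, up to gaps that we show are essentially unavoidable. For every format we bound the cost of lossless conversion, from above and below, using only its diversity and density (Section 3).
2. **Can one transposable mask accelerate an arbitrary sparse layer?** It can, at every positive sparsity level (Section 4).
3. **Can an unstructured model move to 2:4 hardware with no training and no error?** It can. The number of multiplications drops asymptotically by a factor of 1.5 at 50% sparsity and 1.9 at 90% sparsity (Section 5).

The simplest construction shows the mechanism. Split the input into $x'$ of length $t$ and $x''$ of length about $\sigma t$. Let the $u$-th of $t$ multipliers choose between $x'_u$ and a random linear combination of $x''$. A row of weights selects $x'_u$ wherever the corresponding weight is nonzero. This leaves about $\sigma t$ multipliers idle. Their positions differ from row to row, but any $\sigma t$ random combinations determine $x''$, so the idle multipliers can compute the rest of the row.

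## 2 Related work

**Approximate conversion.** AdaPrune [1] refits each layer on calibration data. Other methods permute channels before pruning [3, 6, 7] or add low-rank adapters [8]. Jeong et al. [4] ask whether any sparsity pattern can be accelerated on any structured hardware, and approximate a matrix by a sum of N:M matrices. These methods generally change the layer.

**Exact conversion.** Some GPU kernels reorder columns separately for each row block to fit a given pattern (see [3, §2.2]). The closest work to ours is SlideSparse [5]. It duplicates activations to convert $(2N-2){:}2N$ sparsity exactly to 2:4, and its pair of weight and input maps is the one-sided case of our formulation. It relies on the zeros being spread over short blocks. We allow unstructured masks, encode rather than duplicate, and treat arbitrary target formats.

**Coding and coupling.** Forcing prescribed zeros by adding a codeword is the idea of Kuznetsov and Tsybakov [9] for defective memories. The encoder in Theorem 3(a) can be viewed as a linear batch code [10] with buckets of constant size. Lemma 3 combines a sequential coupling in the style of Marton [11] with the matching argument used for $d$-ary cuckoo hashing [12].

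## 3 Mask diversity

**Problem formulation.** A *format* $\mathcal F$ is a nonempty family of $k$-element subsets of an $a\times b$ tile. We write $T=ab$, assume $0<k<T$, and put $\mathrm{MD}=|\mathcal F|$. A matrix is *$\mathcal F$-sparse* if the support of each of its aligned tiles lies in a member of $\mathcal F$. Multiplying it by a vector costs $k$ multiplications per tile. The N:M format keeps $N$ cells of a $1\times M$ tile. Its transposable version keeps $N$ cells in every row and column of an $M\times M$ tile.

A *scheme* is a list of encoders $C_\nu$ and decoders $R_\nu$. It *serves* a mask $S$ if every real matrix $W$ supported on $S$ can be written as

$$W=\sum_\nu R_\nu V_\nu C_\nu,\qquad\text{with every }V_\nu\ \ \mathcal F\text{-sparse}.\tag{1}$$

Its cost is $kB$, where $B$ is the total number of tiles in the matrices $V_\nu$.

As in [1], we model an unstructured mask by keeping each entry independently with probability $\rho\in(0,1)$. Let $\kappa_{\mathcal F}(\rho)$ be the infimum of all $y$ such that schemes of cost at most $(y+o(1))n^2$ serve this random $n\times n$ mask with probability $1-o(1)$. The format is fixed as $n\to\infty$. We require a bounded number of terms in (1) and $O(n\log n)$ nonzeros in the encoders and decoders, so their work is negligible. Our lower bounds do not use this requirement.

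Dense execution corresponds to $\kappa=1$, and ideal unstructured hardware to $\kappa=\rho$. With natural logarithms and the binary entropy function $h$, define

$$H=\frac{\log \mathrm{MD}}{T},\qquad \gamma=h(k/T)-H .$$

Thus $H$ is the log-diversity per weight, and $\gamma>0$ is its deficit relative to unstructured sparsity.

**Theorem 1.** *Let $\mathcal F$ be any format, $\rho=k/T$ and $\kappa=\kappa_{\mathcal F}(\rho)$. Then*

$$\frac{H}{\log(e/H)}\;\lesssim\;1-\kappa\;\lesssim\;H,
\qquad\quad
\frac{\gamma}{\log(e/\gamma)}\;\lesssim\;\kappa-\rho\;\lesssim\;\sqrt{\gamma\log(e/\gamma)} .$$

*The implied constants depend only on $\rho$, and the first expression is $0$ when $H=0$. If the tile has one row, the two upper bounds on the cost hold for every mask with at most $\rho n$ entries per row: a randomly drawn scheme serves it with probability $1-o(1)$.*

No symmetry or regularity of $\mathcal F$ is assumed. Along any sequence of formats of a fixed density, $\kappa\to\rho$ exactly when $\gamma\to0$, and $\kappa\to1$ exactly when $H\to0$. The examples in Appendix A.6 show that the first three inequalities are optimal up to constants. The last is optimal up to the factor $\sqrt{\log(e/\gamma)}$.

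The theorem separates the structures compared in [1]. One of them is the sequential format, in which the zeros of a block must be consecutive.

**Corollary.** *Let $N=M/2$ and $\rho=1/2$. The N:M and transposable N:M formats both have $\kappa\le \frac12+O(\log M/\sqrt M)$. The sequential N:M format has $\kappa\ge1-O(\log M/M)$.*

Theorem 1 follows from three lemmas, proved in the appendix. The first is a counting bound.

**Lemma 1.** *For every $\rho\in(0,1)$, the cost $\kappa=\kappa_{\mathcal F}(\rho)$ satisfies $\kappa\ge\rho$ and*

$$h(\rho)\le\frac{\kappa}{k}\log\mathrm{MD}+\kappa\,h(\rho/\kappa).$$

*This remains true if the scheme is chosen, after seeing the mask, from a list of $e^{o(n^2)}$ schemes. In particular, it allows optimized row and column permutations.*

**Forcing zeros.** The other two lemmas use the following observation. If the columns of a matrix $P$ indexed by $E$ are linearly independent, then every row vector $w$ can be written as

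$$w=v+zP,\qquad v_E=0,\tag{2}$$

by solving $zP_E=w_E$. Different rows may use different sets $E$ while sharing the encoded input $Px$. The vectors $z$ form a dense matrix, which any format can execute at asymptotically one multiplication per entry (Appendix A.1).

Recall that $\mathcal F$ *shatters* a set $D$ of cells if every subset of $D$ equals $A\cap D$ for some $A\in\mathcal F$. On such a set the hardware can follow the unstructured mask, and (2) repairs the other cells.

**Lemma 2.** *If $\mathcal F$ shatters $d\ge 0$ cells, then $\kappa_{\mathcal F}(\rho)\le1-(1-\rho)d/T$ for every $\rho\in(0,1)$.*

In particular, every format with at least two masks accelerates every sparsity level.

**Approaching the ideal cost.** The repair in Lemma 2 makes $v$ dense, which prevents it from approaching cost $\rho$. A sparse $P$ creates fewer new nonzeros, but these may violate the format again. We avoid this feedback by building all tile masks one cell at a time, so that each remains distributed as a partially revealed uniform member of $\mathcal F$. When $\gamma$ is small, such a partial mask rarely has a strong bias against its next cell, so few repairs are needed.

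**Lemma 3.** *Let $\rho=k/T$, let $J\ge1$ be an integer, and put $\varepsilon=2^{-J}$. For every density $\rho'\in(0,1)$ with $\rho'\le\rho(1+\varepsilon/4)$,*

$$\kappa_{\mathcal F}(\rho')\le\rho+\varepsilon+\frac{64J\gamma}{\rho^3\varepsilon}.$$

## 4 Computing lossless transposable representations

We now turn to small, fixed formats and arbitrary masks. In this section and the next, $S$ is any $m\times n$ mask with at most $\rho n$ entries per row, and $\sigma=1-\rho$ is its sparsity. Given $\varepsilon>0$, let $t$ be the least even integer with

$$t\ge200\,\varepsilon^{-2}\log(8mn).\tag{3}$$

**Theorem 2.** *Let $m$ be even, $0<\varepsilon<\sigma^2$ and $n\ge4t/\varepsilon$. There is an encoder $C$ with at most $n(t+1)$ nonzeros such that every $W$ supported on $S$ equals $VC$, where $V$ is transposable 1:2-sparse. The cost per row is at most*

$$\left(1-\tfrac12\sigma^2+\varepsilon\right)n+2t .$$

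*The mask of $V$ is the same for all such $W$, and its entries are linear in $W$.*

After padding its dimensions, a transposable 1:2-sparse matrix is also transposable 2:4-sparse and transposable 4:8-sparse. The forward pass is $Wx=V(Cx)$, and the backward pass is $W^\top g=C^\top(V^\top g)$. Both run on sparse tensor cores from the same matrix $V$.

Training with a fixed unstructured mask can therefore be reproduced step for step. The matrix $V$ is recomputed once per weight update, at a cost independent of the batch size. As in [1], the weight-gradient product is not accelerated.

## 5 Structured sparsity without any training

Dropping transposability gives a larger gain.

**Theorem 3.**

*(a) Let $1\le s<n$. Consider encoders $C$ such that every matrix with at most $s$ nonzeros per row equals $VC$ for some 2:4-sparse $V$. The least possible cost per row is within $3/2$ of $(n+s)/2$.*

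*(b) Let $0<\varepsilon<\sigma$. With probability at least $1/2$, Algorithm 1 writes every $W$ supported on $S$ as $VC$, where $V$ is 2:4-sparse and the cost per row is at most*

$$\frac{n}{1+\sigma-\varepsilon}+t .$$

*Moreover, $C$ has at most $nt$ nonzeros, $\|C\|_2\le3$, and $\|V\|_F\le(10/\varepsilon)\|W\|_F$.*

> **Algorithm 1: Lossless conversion to 2:4.**
>
> 1. Put $r=\lceil(\sigma-\varepsilon)t\rceil$. Pad with zero columns to a multiple of $t+r$, permute the columns uniformly at random, and split them into groups of $t+r$.
> 2. Draw $G\in\mathbb R^{t\times r}$ with independent $\mathcal N(0,1/t)$ entries. Encode the input $(x',x'')\in\mathbb R^t\times\mathbb R^r$ of each group as the $t$ pairs $(x'_u,(Gx'')_u)$.
> 3. For each row $(w',w'')$ of each group, let $Z\subseteq[t]$ be the positions of $w'$ outside the mask. Find the least-norm solution of $zG_Z=w''$, where $G_Z$ consists of the rows indexed by $Z$.
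> 4. Store $(w'_u,0)$ for $u\notin Z$, and $(0,z_u)$ for $u\in Z$.

The norm bounds make the conversion stable. Rounding the entries of $V$ with relative error $\delta$ changes $VC$ by at most $30\delta\|W\|_F/\varepsilon$ in Frobenius norm.

**Table 1.** Asymptotic ratio of dense to sparse multiplication counts, with no error.

| Encoder | Formula | $\sigma=0.5$ | $0.7$ | $0.8$ | $0.9$ |
|---|---|---|---|---|---|
| 2:4, randomized | $1+\sigma$ | 1.50 | 1.70 | 1.80 | 1.90 |
| 2:4, one for all masks (optimal) | $2/(2-\sigma)$ | 1.33 | 1.54 | 1.67 | 1.82 |
| Transposable 2:4 or 4:8 | $2/(2-\sigma^2)$ | 1.14 | 1.32 | 1.47 | 1.68 |

**Uneven rows and the backward pass.** Suppose that only the overall density $\rho$ is known. Sort the rows into $O(1/\varepsilon)$ density classes, apply Theorem 3(b) to each, and run nearly full rows densely. Since $1/(2-p)\le(1+p)/2$ on $[0,1]$, the asymptotic cost relative to dense is at most $(1+\rho)/2+O(\varepsilon)$.

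This applies to the transpose of an ordinary 2:4 matrix. With a second stored copy, its backward pass runs exactly at asymptotically $3/4$ of the dense cost, with no transposability constraint on the mask. If its columns are balanced, the cost is $2/3$.

## 6 Conclusions

Unstructured sparsity can be accelerated on structured hardware without changing the function computed. For 2:4 and transposable formats, this holds for arbitrary masks. For general formats, mask diversity determines whether the gain is negligible and whether it is nearly ideal.

Our results count multiplications. We have not built a kernel, and the constant in (3) is too conservative for current layer widths. Theorem 1 compares the costs of computing the same layer, and makes no claim about accuracy after retraining. Two quantitative questions remain. One is the logarithmic factor in the last bound of Theorem 1. The other is the exact value of $\kappa_{2:4}(1/2)$, which Lemma 1 and Theorem 3(b) place between $0.56$ and $2/3$.

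**Broader impact.** Lossless conversion could let a sparse model be validated once and then deployed on different devices. Low-precision implementations would still need their own validation.

## A Supplementary Material

We use the following standard results.

- **Hoeffding [13].** A sum of $t$ independent $\{0,1\}$ variables deviates from its mean by at least $\lambda$ in a given direction with probability at most $e^{-2\lambda^2/t}$. The same holds for sampling without replacement.
- **Sauer–Shelah [14].** If the largest shattered set has size $d\ge1$, then $\mathrm{MD}\le(eT/d)^d$.
- **Gaussian matrices [15, Theorem II.13].** For a $p\times q$ standard Gaussian matrix with $p\ge q$, each of the events $s_{\min}<\sqrt p-\sqrt q-\lambda$ and $s_{\max}>\sqrt p+\sqrt q+\lambda$ has probability at most $e^{-\lambda^2/2}$.

For a cell $c$ of the tile, the *slice* $W^c$ is the $(n/a)\times(n/b)$ submatrix formed by entry $c$ of every tile of $W$. A *band* is a row of tiles, so it contains one row of each slice. We arrange divisibility by increasing $n$ by $O(\log n)$ and then restricting the scheme.

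### A.1 Running dense matrices on an arbitrary format

**Lemma 4.** *For every format, there is a scheme with $T$ terms that represents all $m\times r$ matrices at cost at most $(m+a)(r+bk)$. Each input and each output is used once per term.*

*Proof.* Pad the matrix and partition it into blocks of size $a\times bk$. It suffices to represent each block with $T$ tiles, whose cost $Tk$ equals its number of entries.

Index the tile by $\mathbb Z_a\times\mathbb Z_b$. View the block as an array of vectors $Z_{pq}\in\mathbb R^k$ acting on inputs $x_q\in\mathbb R^k$. Fix $A\in\mathcal F$. Choose vectors $g_s\in\mathbb R^k$, for $s\in\mathbb Z_a\times\mathbb Z_b$, such that any $k$ are independent; Vandermonde vectors will do.

Tile $s$ receives the inputs $\langle g_s,x_q\rangle$ and uses the mask $A+s$. The shift is implemented by permuting its inputs and outputs. Each cell $(p,q)$ lies in exactly $k$ shifted masks, and the corresponding vectors $g_s$ form a basis. The coefficients of $Z_{pq}$ in this basis are the required weights. Over all blocks, the tiles with the same $s$ form one term of (1). ∎

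When we apply this to a product $ZP$, the composed encoders have at most $T$ times as many nonzeros as $P$.

### A.2 Proof of Lemma 1

Fix a scheme with $B$ tiles. Once a mask is chosen for every tile, the matrices of the form (1) make up a linear space of dimension at most $kB$. There are at most $\mathrm{MD}^B$ such spaces.

If $S$ is served, the space $\mathbb R^S$ of matrices supported on $S$ lies in their union. A real vector space is not a finite union of proper subspaces, so $\mathbb R^S$ lies in one of them. Each contains at most $kB$ of the standard basis matrices. Hence at most $\mathrm{MD}^B\binom{kB}{s}$ masks of size $s$ are served.

With probability $1-o(1)$, the random mask has $(\rho+o(1))n^2$ entries. Each mask of that size has probability $e^{-(h(\rho)+o(1))n^2}$. An achievable cost $y$ must therefore satisfy $y\ge\rho$ and

$$h(\rho)\le (y/k)\log\mathrm{MD}+y\,h(\rho/y).$$

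Let $y\downarrow\kappa$. A list of schemes multiplies the count by only $e^{o(n^2)}$. ∎

### A.3 Proof of Lemma 2

Let $D$ be a shattered set of size $d$. For each subset of $D$, fix a member of $\mathcal F$ with that trace on $D$. Give every tile the chosen member that agrees with $S$ on $D$. These masks are independent and identically distributed. If $p_c$ is the probability that such a mask contains $c$, then

$$\sum_{c\notin D}p_c=k-\rho d .$$

For $c\in D$, put $V^c=W^c$. For $c\notin D$, fix $\varepsilon>0$ and cut the columns of the slice into windows of length $t=\lceil2\varepsilon^{-2}\log n\rceil$. Put $r_c=\lceil(1-p_c+\varepsilon)t\rceil$. In a given row and window, the tile masks forbid more than $r_c$ positions with probability at most $n^{-4}$. With probability $1-o(1)$ this happens nowhere.

Let $P_c$ be block diagonal, with one $r_c\times t$ Vandermonde block per window. Any set of at most $r_c$ columns of a block is independent. By (2),

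$$W^c=V^c+Z^cP_c,$$

where $V^c$ vanishes at all forbidden positions. The slices $V^c$ assemble into an $\mathcal F$-sparse matrix. Execute each $Z^c$ by Lemma 4. Up to $o(n^2)$, the total cost is

$$\frac{n^2}{T}\Big(k+\sum_{c\notin D}(1-p_c+\varepsilon)\Big)\le n^2\Big(1-\frac{(1-\rho)d}{T}+\varepsilon\Big).$$

The encoders have $O(n\log n)$ nonzeros. Let $\varepsilon\to0$. ∎

### A.4 Proof of Lemma 3

**Step 1: diversity bounds the bias.** Number the cells $1,\dots,T$ and let $A$ be uniform in $\mathcal F$. Define

$$p_c=\Pr\big(c\in A\mid A\cap[c-1]\big),\qquad \Delta_c=\max(0,1-p_c/\rho),\qquad v_c=\mathbb E\,\Delta_c^2 .$$

Both $p_c$ and $\Delta_c$ are functions of the *history* $A\cap[c-1]$. Every member of $\mathcal F$ has $\rho T$ cells. The relative entropy of $A$ with respect to $T$ independent Bernoulli($\rho$) bits is therefore $Th(\rho)-\log\mathrm{MD}=T\gamma$. The chain rule and Pinsker's inequality $\mathrm{KL}(p\|\rho)\ge2(p-\rho)^2$ give

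$$\sum_c v_c\le\frac{T\gamma}{2\rho^2}.\tag{4}$$

**Step 2: the encoder of a slice.** Fix $c$, and let $\ell=n/b$ be the number of columns of the slice. For $1\le j\le J$, put

$$\theta_j=\Pr(\Delta_c>2^{-j-1}),\qquad q_j=\lfloor2^{1-j}\theta_j\ell\rfloor .$$

Also put

$$\beta_c=\frac{128v_c}{\rho\varepsilon},\qquad r=\lfloor\beta_c\ell\rfloor+1 .$$

Summing a geometric series gives

$$\sum_j4^{-j}\theta_j=\mathbb E\sum_{j:\,2^{-j}<2\Delta_c}4^{-j}\le\frac{16}{3}v_c .$$

Since $2^j\le1/\varepsilon$, it follows that

$$\frac{q_j}{r}\le\frac1{12}\quad\text{for all }j,\qquad\qquad\sum_j2^{-j}\,\frac{3q_j}{r}\le\frac{\rho\varepsilon}{4}.\tag{5}$$

If $v_c=0$, all $q_j$ vanish and (5) is trivial.

Independently give each column a *label*, equal to $j\in[J]$ with probability $2^{-j}$ and to $\infty$ with probability $\varepsilon$. For each finite label, create a separate pool of $r$ *checks*. Each column with that label picks three checks from the pool, uniformly and independently.

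The matrix $P_c$ has one row per check, supported on the columns that picked it, with algebraically independent nonzero entries. It also has a unit row for each column labelled $\infty$. Thus $P_c$ has $O(n)$ nonzeros. All choices are independent across slices and independent of $S$.

**Step 3: building the masks.** Fix a band. Each of its $\ell$ tiles starts with an empty history. We process the cells $c=1,\dots,T$ in order, identifying the tiles with the columns of slice $c$.

1. Call a column *blocked* if its label is $\infty$, or if its label is $j$ and its history has $\Delta_c>2^{-j-1}$.
2. For each $j\in[J]$, match the blocked columns of label $j$ to distinct checks that they picked. Extend the matched checks to a set $Q_j$ of exactly $q_j$ checks in the pool. If this is impossible, record a *failure* and let $Q_j$ be the first $q_j$ checks. Make these choices by a fixed rule that sees only the blocked columns and their picks.
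3. *Mark* an unblocked column of label $j$ if its entry belongs to $S$ or if it picked a check in $Q_j$.
4. Add $c$ to the history of every marked tile. Add it to each unmarked tile independently with probability $(p_c-u)/(1-u)$, where $u$ is defined in (6) below.

We claim that after cell $c$, the $\ell$ histories are independent and each is distributed as $A\cap[c]$. The process continues after a failure, so this claim involves no conditioning on success.

Assume the claim for $c-1$. The current histories depend only on earlier slices and earlier coin tosses. They are therefore independent of the labels, picks and mask bits of slice $c$.

Condition on the histories, all labels of slice $c$, and the picks of its blocked columns. This fixes the sets $Q_j$. The unblocked columns are then marked independently, and one with label $j$ is marked with probability

$$m_j=1-(1-\rho')(1-q_j/r)^3\le\rho'+3q_j/r .$$

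The number $m_j$ does not depend on the conditioning, because $|Q_j|$ is fixed. Average first over the picks of the blocked columns and then over the independent labels. Given only the histories, the marks are independent, and a tile is marked with probability

$$u=\sum_{j=1}^{i}2^{-j}m_j,\qquad\text{where } i=\#\{j\in[J]:\Delta_c\le2^{-j-1}\}.\tag{6}$$

If $i=0$, then $u=0$. Otherwise, (5) together with $\rho'\le\rho+\rho\varepsilon/4$ and $\varepsilon\le2^{-i}$ gives

$$u\le\rho(1-2^{-i})+\frac{\rho\varepsilon}{2}\le\rho(1-2^{-i-1})\le\rho(1-\Delta_c)\le p_c .$$

In both cases $u\le p_c$ and $u<1$, so item 4 is well defined. Given the histories, each tile receives cell $c$ independently with probability exactly $p_c$. This proves the claim. In particular, every final history belongs to $\mathcal F$.

**Step 4: failures are rare.** By the claim, the number of blocked columns of label $j$ is binomial with parameters $\ell$ and $2^{-j}\theta_j$. If $\theta_j=0$, there are none. Otherwise their number exceeds $q_j$ with probability $e^{-\Omega(n)}$, and $r=\Theta(n)$.

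Condition on a blocked set $E$ of size at most $q_j\le r/12$. Its picks are still independent and uniform. If no matching exists, Hall's theorem gives $s\ge2$ columns whose picks all lie in fewer than $s$ checks. The probability of this is at most

$$\sum_{s=2}^{|E|}\binom{|E|}{s}\binom rs\Big(\frac sr\Big)^{3s}
\le\sum_{s=2}^{|E|}\Big(\frac{e^2|E|s}{r^2}\Big)^s
\le\sum_{2\le s\le r/12}\Big(\frac sr\Big)^s=O(r^{-2}).$$

A band therefore fails with probability $O(n^{-2})$. By a union bound, no band fails with probability $1-O(1/n)$.

**Step 5: exact representation.** Suppose there is no failure, and let $w$ be a row of $W^c$. Take the rows of $P_c$ given by the matched checks and the unit rows, and restrict them to the blocked columns. This square matrix is invertible: the matching contributes a nonzero monomial to its determinant, and the entries in the check rows are algebraically independent.

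Apply (2) using only these rows. We obtain $w=v+zP_c$, where $v$ vanishes on the blocked columns. At an unblocked column, $v$ can be nonzero only if $w$ is nonzero there or the column picked a matched check. Such a column is marked, so $c$ belongs to its final tile mask. Hence $W^c=V^c+Z^cP_c$, and the slices $V^c$ assemble into an $\mathcal F$-sparse matrix. This holds for every $W$ supported on $S$.

With probability $1-o(1)$, every $P_c$ has at most $(\varepsilon+J\beta_c+o(1))\ell$ rows. By Lemma 4 and (4), the cost divided by $n^2$ is at most

$$\rho+\varepsilon+\frac JT\sum_c\beta_c+o(1)\le\rho+\varepsilon+\frac{64J\gamma}{\rho^3\varepsilon}+o(1).$$

By averaging, some fixed choice of labels and picks has this cost and serves $S$ with probability $1-o(1)$. ∎

### A.5 Proof of Theorem 1 and the corollary

We use an elementary fact. If $u\le Ky\log(e/y)$, with $u,y\in(0,1]$ and $K\ge1$, then

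$$y\gtrsim_K u/\log(e/u).\tag{7}$$

Indeed, $\log(e/y)\le2/\sqrt y$ gives $y\ge(u/2K)^2$, and so $\log(e/y)\lesssim_K\log(e/u)$.

*First inequality.* Lemma 2 gives $\kappa\le1$, which settles the case $H=0$. Otherwise the largest shattered set has size $d\ge1$, and Sauer–Shelah gives $H\le(d/T)\log(eT/d)$. Apply (7) and Lemma 2.

*Second inequality.* The function $\varphi(y)=y\,h(\rho/y)$ has derivative $\log\frac{y}{y-\rho}\ge\log\frac1{1-\rho}$ on $(\rho,1]$. By Lemma 1,

$$(1-\kappa)\log\tfrac1{1-\rho}\le\varphi(1)-\varphi(\kappa)\le\kappa H/\rho\le H/\rho .$$

*Third inequality.* Put $y=\kappa-\rho$. Then $\varphi(\kappa)=\kappa h(y/\kappa)\le y\log(e/y)$. Lemma 1 gives

$$\gamma\le yH/\rho+y\log(e/y)\le(1+1/\rho)\,y\log(e/y).$$

In particular $y>0$, and (7) applies.

*Fourth inequality.* In Lemma 3, take $\rho'=\rho$ and let $\varepsilon$ be the largest power of two not exceeding $\frac12\sqrt{\gamma\log(e/\gamma)}$. Then $1\le J\lesssim\log(e/\gamma)$, and the bound follows.

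*One-row tiles.* When $a=1$, the constructions in A.3 and A.4 treat each row separately, with failure probability $O(n^{-2})$ per row. Run them at a fixed density $\rho'$ slightly above $\rho$. If $H=0$, use Lemma 4 in place of A.3.

Permute the columns of the given mask uniformly at random. The support of each row is now a uniform set of some size at most $\rho n$. It can be coupled to lie inside a Bernoulli($\rho'$) set, except with probability $e^{-\Omega(n)}$. A union bound over the rows completes the proof. ∎

*Proof of the corollary.* The sequential format has $\mathrm{MD}=N+1$, so $H=O(\log M/M)$. The N:M format has $\mathrm{MD}=\binom MN\ge2^M/(M+1)$, so $\gamma\le\log(M+1)/M$.

For the transposable format we count directly. (The closed form in [1] overcounts: it gives 144 masks for 2:4, where there are 90.) There are $\binom MN^N$ binary $N\times M$ matrices with $N$ ones per row. Their column-sum vectors take at most $(N+1)^M$ values. By Cauchy–Schwarz, at least $\binom MN^M/(N+1)^M$ ordered pairs have equal column sums. Stacking the first matrix of such a pair on the complement of the second gives a transposable mask, and distinct pairs give distinct masks. Hence $\gamma\le2\log(M+1)/M$. Theorem 1 now gives all three bounds. ∎

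### A.6 Tightness of Theorem 1

We need one more lower bound. If every member of $\mathcal F$ has at most $u$ cells outside a fixed set $D$, then

$$\kappa_{\mathcal F}(\rho)\ge\frac{k}{|D|+u/\rho}.\tag{8}$$

To see this, let $U$ be the space of matrices generated in (1) by the $D$-cells of all $B$ tiles. Choose a set $I$ of $\dim U\le|D|B$ entries onto which $U$ projects injectively. If $S$ is served, then $\mathbb R^S$ lies in one of the spaces of A.2, whose dimension modulo $U$ is at most $uB$. Thus

$$|S|-uB\le\dim(U\cap\mathbb R^S)\le|S\cap I| .$$

The set $I$ does not depend on $S$, so $uB\ge\rho(n^2-|D|B)-o(n^2)$. This is (8).

The following examples have one-row tiles and $\rho=1/2$. They treat the four inequalities in order. In the last two, $\delta$ is a small rational number and $T\to\infty$ through suitable multiples.

1. Take one 1:M block and $M-2$ cells that are always kept. Then $H=\log M/(2M-2)$. By (8), $1-\kappa\le1/M=O(H/\log(e/H))$.

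2. Take $d$ blocks of type 1:2 and a fixed half-dense mask on the remaining cells. Then $H=(d/T)\log2$. By Lemma 2, $1-\kappa\ge d/(2T)=\Omega(H)$.

3. Put $k=T/2$ and $s=(\frac12-\delta)T$. Draw $\lceil T\binom Ts/\binom ks\rceil$ uniform $k$-sets. A given $s$-set lies in none of them with probability at most $e^{-T}$, so some such family $\mathcal F$ covers all $s$-sets. Its deficit is $\gamma\ge\delta\log\frac1{2\delta}-o_T(1)$.

   Run $3\delta n$ columns densely. With high probability, every remaining row has at most $(\frac12-\delta)n$ nonzeros. Apply the one-row statement of Theorem 1 to the $s{:}T$ format, whose deficit is $o_T(1)$. Every $s{:}T$-sparse matrix is $\mathcal F$-sparse, at $k/s$ times the cost. Thus $\kappa-\frac12\le3\delta+o_T(1)=O(\gamma/\log(e/\gamma))$.

4. Take all masks of density $\frac12+\delta$ on the first half of the tile and $\frac12-\delta$ on the second. Then $\gamma=\Theta(\delta^2)$ for large $T$. With $D$ the first half, (8) gives $\kappa\ge1/(2-2\delta)$. Hence $\kappa-\frac12=\Omega(\sqrt\gamma)$.

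### A.7 Proof of Theorem 2

Pad with zero columns to a multiple of $2t$ and permute the columns uniformly at random. Split them into groups, each with a left half and a right half of $t$ columns. Pair consecutive rows. For a row pair $(i,i')$ and a group, call $u\in[t]$ *free* if $S$ contains neither the $u$-th left entry of row $i$ nor the $u$-th right entry of row $i'$.

By Hoeffding's inequality, at least $(\sigma-\varepsilon/4)t$ indices satisfy the first condition, except with probability $e^{-\varepsilon^2t/8}$. Condition on the left half. Among the remaining columns, a fraction at least $\sigma-t/n\ge\sigma-\varepsilon/4$ lies outside the mask of row $i'$. A second application, with the same failure bound, shows that the number of free indices is at least

$$\big((\sigma-\varepsilon/4)^2-\varepsilon/4\big)t\ge(\sigma^2-\varepsilon)t .$$

By (3) and a union bound, some permutation achieves this for all row pairs and groups. Fix it. Each set $E$ of non-free indices has size at most $r=\lceil(1-\sigma^2+\varepsilon)t\rceil\le t$.

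Let $x'$ and $x''$ be the left and right inputs of a group, and let $P$ be an $r\times t$ Vandermonde matrix. We use $t+r$ tiles of size $2\times2$ on the rows $(i,i')$.

Tile $u\in[t]$ has inputs $(x'_u,x''_u)$. Its mask is the diagonal if $u\in E$, and the antidiagonal otherwise. The left half of row $i$ and the right half of row $i'$ are supported on $E$, so they fit unchanged.

By (2), write the right half of row $i$ as $v+zP$, and the left half of row $i'$ as $\tilde v+\tilde zP$, with $v_E=\tilde v_E=0$. The vectors $v$ and $\tilde v$ fit in the antidiagonal tiles.

The remaining $r$ tiles are antidiagonal and have inputs $((Px')_l,(Px'')_l)$, for $l\in[r]$. They hold $z_l$ in row $i$ and $\tilde z_l$ in row $i'$. Both rows are now represented exactly. The masks do not depend on the values of $W$, and taking least-norm solutions makes $V$ linear in $W$.

Each input appears in at most $r+1\le t+1$ encoded inputs. Since $1/t\le\varepsilon$, the cost per row is

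$$\Big\lceil\frac n{2t}\Big\rceil(t+r)\le\Big(1-\frac{\sigma^2}2+\varepsilon\Big)n+2t .\qquad∎$$

### A.8 Proof of Theorem 3

**Part (a), upper bound.** Put $t_0=\lceil(n+s)/2\rceil$. Split the input into $x'\in\mathbb R^{t_0}$ and $x''\in\mathbb R^{n-t_0}$. Use the pairs $(x'_u,(Gx'')_u)$, where $G$ is a $t_0\times(n-t_0)$ Vandermonde matrix.

Every row $(w',w'')$ has at least $t_0-s\ge n-t_0$ zeros in $w'$. The corresponding rows of $G$ span $\mathbb R^{n-t_0}$, so steps 3 and 4 of Algorithm 1 represent the row with at most one nonzero per pair. Grouping the pairs into blocks of four entries gives cost at most $t_0+1\le(n+s+3)/2$.

**Part (a), lower bound.** Suppose that $C$ has $B$ blocks of four rows. Every unit vector is represented, so $4B\ge n$. Let $j=\lfloor(n-s)/4\rfloor\le B$, and let $U$ be the span of the rows in the first $j$ blocks. Since $\dim U\le n-s$, there is a set $I$ of $s$ coordinates with $\mathbb R^I\cap U=\{0\}$.

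As in A.2, a single choice of two rows per block spans a space containing $\mathbb R^I$. Modulo $U$, this space has dimension at most $2(B-j)$, while $\mathbb R^I$ has dimension $s$. Therefore

$$2B\ge s+2j\ge(n+s-3)/2 .$$

**Part (b).** Fix a row and a group. By Hoeffding's inequality, $|Z|\ge(\sigma-\varepsilon/2)t$, except with probability $e^{-\varepsilon^2t/2}$. In that case, since $\varepsilon t\ge10$,

$$\sqrt{|Z|}-\sqrt r\ge\frac{\varepsilon t/2-1}{2\sqrt t}\ge\frac{\varepsilon\sqrt t}{5}.$$

The matrix $G$ is independent of $Z$. The Gaussian bound with $\lambda=\varepsilon\sqrt t/10$ gives $s_{\min}(G_Z)\ge\varepsilon/10$, except with probability $e^{-\varepsilon^2t/200}$. Also $\|G\|_2\le3$, except with probability $e^{-t/2}$. There are at most $mn$ pairs of a row and a group, so by (3) the total failure probability is at most $3/8$.

When nothing fails, every equation $zG_Z=w''$ has a solution with $\|z\|\le(10/\varepsilon)\|w''\|$. The stored pairs compute

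$$\sum_{u\notin Z}w'_ux'_u+zG_Zx''=w'x'+w''x'' .$$

Hence $W=VC$ and $\|V\|_F\le(10/\varepsilon)\|W\|_F$. Each pair has at most one nonzero and $t$ is even, so $V$ is 2:4-sparse.

Up to permutations and deletion of the padding columns, $C$ is block diagonal with blocks $I_t$ and $G$. Thus $\|C\|_2\le3$, and each column of $C$ has at most $t$ nonzeros. Finally, the cost per row is

$$t\Big\lceil\frac{n}{t+r}\Big\rceil\le\frac{n}{1+\sigma-\varepsilon}+t .\qquad∎$$
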